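\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\x}{\mathsf{x}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}
\begin{frontmatter}

\title{Regularization by additive noise for stochastic integral-partial differential equations with non-Lipschitz Neumann boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study semilinear stochastic integral-partial differential equations with a nonlinear Neumann condition through the associated generalized backward doubly stochastic differential equations. The noise is additive and finite dimensional, and its coefficient has a strictly positive component. The nonlinearities are bounded. The interior one is uniformly continuous, Lipschitz in the gradient and jump terms, and monotone in the latter. We prove that one Brownian motion yields existence and path-by-path uniqueness when the boundary flux is continuous in time and space and merely continuous, or c\`adl\`ag, in the unknown. No smallness or ellipticity is needed. If the operator diffuses in the normal direction, this result is critical: fractional Brownian motion restores uniqueness for all continuous fluxes if and only if $H\le 1/2$. If there is no normal diffusion and the jumps satisfy a logarithmic moment condition, every bounded Borel flux gives a unique adapted solution. For the heat operator and a Borel flux we prove existence only.
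\end{abstract}

\end{frontmatter}

\section{Introduction}

Backward doubly stochastic differential equations were devised by Pardoux and Peng \cite{PP} to represent solutions of semilinear stochastic partial differential equations (SPDEs). Nonlinear Neumann conditions enter this theory through an integral against the boundary local time, an idea of Pardoux and Zhang \cite{PZ}. Boufoussi et al.\ \cite{BVM} joined the two constructions and linked them to the stochastic viscosity solutions of Buckdahn and Ma \cite{BM}. Jumps were added by Aman and Ren \cite{AR} and by Wu \cite{Wu}, and Elmansouri et al.\ \cite{EEME} give a recent general version. For fully nonlinear equations with the homogeneous condition, see Gassiat and Seeger \cite{GS}. In all these works the boundary flux is Lipschitz or one-sided Lipschitz in the unknown, so uniqueness holds equally well without noise. The deterministic problem needs some hypothesis of this kind, since a H\"older flux can produce several solutions \cite{CER}.

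Our aim is to show that the noise makes this hypothesis unnecessary. We consider the stochastic integral-partial differential equation (SIPDE) of \cite{Wu},
\begin{equation}\label{SIPDE}
\left\{\begin{array}{ll}
du+\left[\mathcal{L}u+f(t,x,u,\nabla u\,\sigma,\mathcal{A}u)\right]dt+g(x)\cdot\overleftarrow{d}B_t=0&\text{in }[0,T)\times D,\\[2pt]
\partial_{\mathbf n}u+h(t,x,u)=0&\text{on }[0,T)\times\partial D,\\[2pt]
u(T,\cdot)=l&\text{in }\bar D.
\end{array}\right.
\end{equation}
Here $D$ is a bounded smooth domain, $\mathbf n$ is the inner normal, $\mathcal L$ generates a jump diffusion whose jumps stay in $\bar D$, and $\mathcal A$ is an integral operator. We interpret \eqref{SIPDE} through its generalized backward doubly stochastic differential equation (GBDSDE). This covers classical and mild solutions.

That noise can restore uniqueness is known for ordinary equations from the work of Zvonkin \cite{Zv} and, path by path, of Davie \cite{Da}. For SPDEs with an irregular reaction term and infinite-dimensional noise we refer to Gy\"ongy and Pardoux \cite{GP} and to \cite{DFPR,BuMy,DHL}. Singular drifts in Hilbert spaces are treated in \cite{ABOS}, and Catellier and Harang \cite{CH} regularize interior nonlinearities by a sufficiently irregular function of time. We know of no such result for a boundary flux and finite-dimensional noise. There are two obstacles. First, the flux is concentrated on $\partial D$, outside the range of the noise, so Girsanov's theorem cannot remove it. Second, the problem is critical. The rescaling $r^{-1}u(r^2t,rx)$ preserves the heat operator and the Brownian forcing. It multiplies $\|f\|_\infty$ by $r$, but leaves $\|h\|_\infty$ unchanged. Thus a bounded flux does not become a small perturbation at small scales.

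Throughout, $f$ and $h$ are bounded, and $f$ is uniformly continuous, Lipschitz in its last two arguments and nondecreasing in the last. The coefficient $g$ is smooth, and $g\cdot\xi>0$ on $\bar D$ for some vector $\xi$. A scalar Brownian motion with $g=1$ is the basic example. We prove the following.
\begin{itemize}
\item If $h$ is c\`adl\`ag in $u$, with values in the continuous functions of $(t,x)$, then for each starting point the GBDSDE has exactly one solution for almost every Brownian path. The operator $\mathcal L$ may be degenerate. If it is elliptic, the solutions form a continuous field, and all solutions driven by uniform approximations of the path converge to it (Theorem \ref{main}).
\item If $\mathcal L$ has no diffusion in the normal direction, as for pure jump operators, and a logarithmic moment condition holds, then every bounded Borel $h$ gives a unique adapted solution (Theorem \ref{borel}).
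\item For $\mathcal L=\frac12\Delta$, every bounded Borel $h$ admits an adapted solution (Theorem \ref{heat}). We do not prove uniqueness in this case.
\item For continuous $h$, the first result extends to fractional Brownian motion with $H\le1/2$. It fails for every $H>1/2$ when $\mathcal L$ diffuses in the normal direction (Theorem \ref{sharp}).
\end{itemize}

The proof of the first result rests on a deterministic inequality: the largest solution driven by a path $\omega$ lies below the smallest solution driven by $\omega+\theta^\epsilon$, for certain shifts $\theta^\epsilon\to0$. Because the problem is critical, the Cameron--Martin norms of these shifts do not tend to zero. They stay bounded, and this is enough. A related use of strict comparison is due to Jia \cite{Jia}, who obtained uniqueness for backward equations with uniformly continuous drivers after adding any constant outside a countable set. Noise also removes non-uniqueness from another order-preserving evolution, mean curvature flow, in \cite{SY}. Our approximation schemes come from \cite{LSM} and \cite{GP}, and the short-time freezing arguments are in the spirit of \cite{FP}. Theorem \ref{heat} was suggested by the half-derivative condition of Lewis and Murray \cite{LM} for the absolute continuity of caloric measure.

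Section \ref{s2} contains the assumptions and some auxiliary estimates. In Section \ref{s3} we formulate the GBDSDE for a fixed path and construct its extremal solutions. Section \ref{s4} treats c\`adl\`ag fluxes, and Section \ref{s5} treats Borel fluxes. Section \ref{s6} shows that smoother noise does not suffice.

\section{Preliminaries}\label{s2}

Fix $T>0$. Let $(\Omega,\F,\PP)$ be the canonical space of a $d$-dimensional Brownian motion $W$ and an independent Poisson measure $N$ with intensity $dt\,\nu(de)$ on $\R_+\times\mathcal E$, where $\mathcal E$ is a punctured Euclidean space. We write $\tilde N$ for the compensated measure, $(\F_s)$ for the augmented filtration and $E$ for the expectation.

The noise in \eqref{SIPDE} lives on $\Omega_B=\{\omega\in C([0,T];\R^m):\omega_0=0\}$. Let $\B_s$ be the $\sigma$-field generated by the increments of $\omega$ on $[s,T]$, trivial for $s\ge T$. Let $\PP^H$ be the law of fractional Brownian motion with Hurst index $H$. Wiener measure is $\PP^B=\PP^{1/2}$, with expectation $E^B$. The letter $C$ denotes constants that may change from line to line.

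Let $D=\{\phi>0\}\subset\R^n$ be a bounded domain, where $\phi\in C_b^3(\R^n)$, $\partial D=\{\phi=0\}$ and $|\nabla\phi|=1$ on $\partial D$. Put $\partial_{\mathbf n}=\nabla\phi\cdot\nabla$ and
\begin{align*}
\mathcal Lu&=b\cdot\nabla u+\tfrac12\operatorname{tr}(\sigma\sigma^*\nabla^2u)+\int_{\mathcal E}[u(x+\gamma(x,e))-u(x)-\nabla u\cdot\gamma(x,e)]\,\nu(de),\\
\mathcal Au&=\int_{\mathcal E}[u(x+\gamma(x,e))-u(x)]\,\lambda(e)\nu(de).
\end{align*}
The weight $\lambda\ge0$ is bounded and belongs to $L^2(\nu)$. The following assumptions are in force in the whole article.

\smallskip\noindent
(A2.1) The functions $b$ and $\sigma$ are Lipschitz. For some bounded $\rho\in L^2(\nu)$ and all $x,x'\in\bar D$,
\[
|\gamma(x,e)|\le\rho(e),\quad|\gamma(x,e)-\gamma(x',e)|\le\rho(e)|x-x'|,\quad x+\gamma(x,e)\in\bar D.
\]
(A2.2) We have $l\in C(\bar D)$ and $g\in C_b^2(\R^n;\R^m)$, and $g\cdot\xi\ge1$ on $\bar D$ for some $\xi\in\R^m$.

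\smallskip\noindent
(A2.3) The function $f(t,x,y,z,j)$ is bounded and uniformly continuous on $[0,T]\times\bar D\times\R\times\R^d\times\R$, Lipschitz in $(z,j)$ and nondecreasing in $j$. The function $h(t,x,y)$ is bounded and Borel on $[0,T]\times\bar D\times\R$.

\smallskip
By Menaldi and Robin \cite{MR}, the equation
\[
dX_s=b(X_s)ds+\sigma(X_s)dW_s+\int_{\mathcal E}\gamma(X_{s-},e)\tilde N(ds,de)+\nabla\phi(X_s)dA_s,\qquad X_t=x,
\]
has a unique strong solution $(X,A)=(X^{t,x},A^{t,x})$. Here $X$ stays in $\bar D$, and $A$ is continuous and nondecreasing, with $A_t=0$ and $dA$ carried by $\{X\in\partial D\}$. We set $(X_s,A_s)=(x,0)$ for $s\le t$. The process $X$ is strong Markov, with semigroup $(P_r)$. Define
\[
\alpha(\ell)=\ell+\sup_{x\in\bar D}E[A^{0,x}_\ell].
\]
It\^o's formula gives, with a martingale $M^\phi$,
\begin{equation}\label{phi}
\phi(X_s)=\phi(x)+\int_t^s\mathcal L\phi(X_r)dr+M^\phi_s+A_s.
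\end{equation}

\begin{proposition}\label{forward}
(i) Let $t=0$ and $\ell\le2T$. Uniformly in $x$, we have $\alpha(\ell)\le C\sqrt\ell$, $E\sup_{r\le\ell}|X_r-x|^2\le C\ell$, and $Ee^{\mu A_T}\le C_\mu$ for all $\mu$. Moreover,
\begin{equation}\label{mart}
E\sup_{r\le\ell}|M^\phi_r-\sigma^*\nabla\phi(x)\cdot W_r|\le C\ell^{3/4}+C\Big(\ell\int_{\{\rho\le\ell^{1/4}\}}\rho^2d\nu\Big)^{1/2}.
\end{equation}
(ii) As $(t',x')\to(t,x)$, the pair $(X^{t',x'},A^{t',x'})$ converges to $(X^{t,x},A^{t,x})$ uniformly on $[0,T]$ in probability.\\
(iii) If $\sigma\sigma^*$ is invertible on $\bar D$, then for each $(t,x)$ the law of $X^{t,x}_s$ is absolutely continuous for almost every $s>t$.
\end{proposition}

\begin{proof}
(i) Since $\phi(X)=0$ $dA$-a.e., \eqref{phi} gives $A_\ell\le C\ell+\sup_{r\le\ell}|M^\phi_r|$. The martingale has bounded jumps and $\langle M^\phi\rangle_r\le Cr$. Hence $EA_\ell^2\le C\ell$, and $A_T$ has all exponential moments. The bound on $X$ then follows from its equation. In \eqref{mart}, freezing the Brownian integrand costs $C\ell$. The jumps with $\rho>\ell^{1/4}$ contribute at most $C\ell\int_{\{\rho>\ell^{1/4}\}}\rho\,d\nu\le C\ell^{3/4}$, and the other jumps are estimated in $L^2$.

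(ii) Write $(X',A')$ for the solution started at $(t',x')$. Part (i) controls both solutions up to time $t\vee t'$. Taylor's formula gives $(y-y')\cdot\nabla\phi(y)\le C|y-y'|^2$ for $y\in\partial D$ and $y'\in\bar D$. So for large $\mu$ the process $e^{-\mu(s+A_s+A'_s)}|X_s-X_s'|^2$ is a supermartingale after $t\vee t'$. The maximal inequality gives $X'\to X$, and \eqref{phi} then gives $A'\to A$.

(iii) Let $s$ be a point of differentiability of $r\mapsto EA_r$, and put
\[
U_\ell=X_{s-\ell}+\sigma(X_{s-\ell})(W_s-W_{s-\ell})+\int_{s-\ell}^s\int_{\mathcal E}\gamma(X_{s-\ell},e)\tilde N(dr,de).
\]
By (i), $E|X_s-U_\ell|\le C_s\ell$. Given $\F_{s-\ell/2}$ and $N$, the vectors $U_\ell$ and $U_{\ell/2}$ are Gaussian, with covariances $\frac\ell2\sigma\sigma^*(X_{s-\ell})$ and $\frac\ell2\sigma\sigma^*(X_{s-\ell/2})$. The total variation distance between their laws is therefore at most
\[
C\ell^{-1/2}E|U_\ell-U_{\ell/2}|+CE|X_{s-\ell}-X_{s-\ell/2}|\le C_s\sqrt\ell.
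\]
Along $\ell=2^{-j}$ these absolutely continuous laws converge in total variation, and the limit is the law of $X_s$.
\end{proof}

\begin{lemma}\label{lusin}
Let $H\le1/2$. Let $\theta^k\in\Omega_B$ be absolutely continuous, with $\sup_k\|\dot\theta^k\|_{L^2}<\infty$ and $\|\theta^k\|_\infty\to0$. Then $F(\cdot+\theta^k)\to F$ in $\PP^H$-probability for every Borel function $F:\Omega_B\to\R$.
\end{lemma}

\begin{proof}
The Cameron--Martin space of $\PP^H$ is the image of $L^2$ under fractional integration of order $H+\frac12\le1$, with an equivalent norm \cite{DU}. So $(\theta^k)$ is bounded in this space, and the densities of the shifted measures are bounded in $L^2(\PP^H)$. Thus $\PP^H(\omega+\theta^k\in O)\le C\,\PP^H(O)^{1/2}$ for all Borel sets $O$. By the theorems of Lusin and Tietze, $F$ equals a continuous function outside a set $O$ of arbitrarily small measure. For continuous functions the claim is clear.
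\end{proof}

\section{GBDSDEs with jumps driven by a fixed path}\label{s3}

Fix $(t,x)$ and $\omega\in\Omega_B$. Since $g(X)$ is a semimartingale, we can define $\int_t^sg(X_r)\cdot d\omega_r$ by parts:
\[
I_s=g(X_s)\cdot\omega_s-g(x)\cdot\omega_t-\int_t^s\omega_r\cdot dg(X_r).
\]
This continuous process is linear in $\omega$, and $\|\sup_s|I_s|\|_{L^4}\le C\|\omega\|_\infty$. It depends only on the increments of $\omega$ after $t$. For absolutely continuous $\omega$ it is the ordinary integral. Under $\PP\otimes\PP^B$ it is the backward It\^o integral, because $X$ and $\omega$ are independent. Its mean is
\[
E[I_{t+\ell}]=G_\ell(t,x):=\int_t^{t+\ell}P_{r-t}g(x)\cdot d\omega_r.
\]
The integrand here has bounded variation, and $P_rg\cdot\xi\ge1$. So under $\PP^B$ the variable $G_\ell(t,x)$ is Gaussian, independent of $\B_{t+\ell}$, and has variance at least $\ell/|\xi|^2$.

With $\Z=(Z,\int_{\mathcal E}J\lambda\,d\nu)$, the GBDSDE associated with \eqref{SIPDE} is
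\begin{equation}\label{eq}
\begin{split}
Y_s={}&l(X_T)+\int_s^Tf(r,X_r,Y_r,\Z_r)dr+\int_s^TV_r\,dA_r+I_T-I_s\\
&-\int_s^TZ_r\,dW_r-\int_s^T\int_{\mathcal E}J_r(e)\tilde N(dr,de),\qquad t\le s\le T.
\end{split}
\end{equation}
We always require that $Y$ is c\`adl\`ag and $(\F_s)$-adapted, that $Z$ and $J$ are predictable and square integrable, and that $V$ is progressive with $|V|\le\|h\|_\infty$. Let $h_*$ and $h^*$ be the lower and upper semicontinuous envelopes of $h$ in $y$.

\begin{definition}
A quadruple $(Y,Z,J,V)$ satisfying \eqref{eq} is a \emph{solution} if $V_s=h(s,X_s,Y_s)$, and a \emph{relaxed solution} if $h_*(s,X_s,Y_s)\le V_s\le h^*(s,X_s,Y_s)$. Both relations are meant $dA\otimes d\PP$-a.e.
\end{definition}

Every solution is a relaxed solution, and the two notions agree when $h$ is continuous. The process $Y$ determines the other three components.

\begin{remark}\label{mild}
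If $u-g\cdot(\omega_T-\omega_t)$ is of class $C^{1,2}$ and $u$ solves \eqref{SIPDE}, then $u(s,X_s)$ is a solution by It\^o's formula. If $f$ does not depend on $(z,j)$, the same is true for every bounded Borel $u$ satisfying the mild equation
\begin{align*}
u(t,x)={}&P_{T-t}l(x)+G_{T-t}(t,x)\\
&+E\int_t^T\big[f(s,X_s,u(s,X_s))ds+h(s,X_s,u(s,X_s))dA_s\big].
\end{align*}
This follows from the strong Markov property and martingale representation.
\end{remark}

We record two elementary facts. Put $C_0=\|f\|_\infty+\|h\|_\infty$. Let $S$ be a stopping time in $[t,T]$, and let $\ell\in[0,T-S]$ be $\F_S$-measurable. Conditioning in \eqref{eq} gives
\begin{equation}\label{dec}
Y_S=E[Y_{S+\ell}\,|\,\F_S]+G_\ell(S,X_S)+R_\ell,\qquad|R_\ell|\le C_0\alpha(\ell).
\end{equation}
In particular, $|Y|\le C(1+\|\omega\|_\infty)$.

Next, by (A2.3), an increment of $f$ in $(z,j)$ has the form $\beta\cdot(\Z-\Z')$, where $\beta=(\beta',\beta'')$ is bounded and predictable and $\beta''\ge0$. Differences of solutions therefore satisfy equations of the form
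\[
-d\tilde Y=(a\tilde Y+\beta\cdot\tilde\Z+p)ds+(c\tilde Y+q)dA-d\tilde M,
\]
where $\tilde M$ is the martingale with integrands $(\tilde Z,\tilde J)$. Suppose that $a$ and $c$ are bounded. Let $\Lambda>0$ be the stochastic exponential of $\int a\,ds+\int c\,dA+\int\beta'dW+\iint\beta''\lambda\,d\tilde N$, with $\Lambda_t=1$. Its supremum has all moments, and It\^o's formula gives
\begin{equation}\label{lin}
\tilde Y_t=E\Big[\Lambda_S\tilde Y_S+\int_t^S\Lambda_r(p_r\,dr+q_r\,dA_r)\,\Big|\,\F_t\Big].
\end{equation}

\begin{proposition}\label{lip}
Suppose that $f$ and $h$ are also Lipschitz in $y$.\\
(i) There is a unique solution. It has the form $Y_s=u[\omega](s,X_s)$, where $u$ is jointly Borel and $u[\cdot](t,x)$ is $\B_t$-measurable.\\
(ii) If $Y'$ satisfies \eqref{eq} with a driver $f'\le f$ and with $V'\le h(\cdot,X,Y')$, then $Y'\le Y$. The same holds with all inequalities reversed.\\
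(iii) We have $\|u[\omega]-u[\omega']\|_\infty\le C\|\omega-\omega'\|_\infty$. If $h$ is continuous, so is $u[\omega]$.
\end{proposition}

\begin{proof}
The equation for $Y+I$ is a generalized backward equation with jumps and Lipschitz coefficients. Since $A_T$ has all exponential moments, the usual contraction argument with weight $e^{\mu(s+A_s)}$ gives a unique solution \cite{PZ,BBP,Wu}. The Picard iteration shows that $u(t,x)=Y^{t,x}_t$ is deterministic and Borel. Uniqueness and the strong Markov property then give $Y=u(\cdot,X)$, as in \cite[Section 4]{EPQ}. Part (ii) follows from \eqref{lin}, applied from any initial time.

Let $Y'$ solve the same equation as $Y$, with $l(X_T)+\zeta$ and $I+R$ in place of $l(X_T)$ and $I$. Here $R$ is adapted and continuous, and vanishes at the initial time. Applying \eqref{lin} to $Y'-Y+R$, for which $|p|+|q|\le C|R|$, we obtain
\begin{equation}\label{stab}
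|Y'_t-Y_t|\le C\,E\big[\zeta^2+\sup\nolimits_sR_s^2\,\big|\,\F_t\big]^{1/2}.
\end{equation}
This proves the Lipschitz dependence on $\omega$, and with it the measurability claims in (i).

Finally, let $h$ be continuous and $(t',x')\to(t,x)$. Extend both equations to $[0,T]$ with zero coefficients before their starting times. Then $Y=Y^{t,x}$ solves the equation belonging to $(t',x')$ up to errors $\zeta$ and $R$, which are bounded in $L^4$. They tend to zero uniformly in probability by Proposition \ref{forward}(ii). Indeed, the only terms that need comment have the form $\int_0^\cdot\psi\,d(A-A')$ with a fixed c\`adl\`ag integrand $\psi$, and for these we approximate $\psi$ uniformly by step functions (compare \cite{PR}). Now apply \eqref{stab} at time $0$.
\end{proof}

\begin{lemma}\label{closed}
Let $(Y^k,Z^k,J^k,V^k)$ satisfy \eqref{eq} with drivers $f_k$ converging uniformly to $f$. Suppose that, almost surely, $Y_s^k\to Y_s$ for all $s$. If $V$ is a weak limit point of $(V^k)$ in $L^2(dA\otimes d\PP)$, then $(Y,Z,J,V)$ satisfies \eqref{eq} for some $(Z,J)$.
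\end{lemma}

\begin{proof}
It\^o's formula for $|Y^k-Y^i|^2$ gives
\[
E\int_t^T\big(|Z^k-Z^i|^2+\|J^k-J^i\|_{L^2(\nu)}^2\big)ds\le CE\int_t^T|Y^k-Y^i|\,(ds+dA)\to0.
\]
So the martingale terms and the driver terms converge. By Mazur's lemma, convex combinations of the tails of $(V^k)$ converge strongly to $V$. Take the same combinations of the equations. Along a subsequence, the right sides converge uniformly in $s$, almost surely, and the left sides converge to $Y$.
\end{proof}

We now introduce the class of fluxes for the main theorem.

\smallskip\noindent
(A3.1) The map $y\mapsto h(\cdot,\cdot,y)$ is c\`adl\`ag from $\R$ to $C([0,T]\times\bar D)$.

\smallskip\noindent
This includes all bounded continuous functions, all right-continuous functions of $y$ with bounded variation, and their sums and products. Under (A3.1), $h_*$ and $h^*$ are the minimum and the maximum of $h(t,x,y-)$ and $h(t,x,y)$.

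\begin{proposition}\label{extremal}
Assume (A3.1). There are jointly Borel functions $\underline u[\omega](t,x)$ and $\overline u[\omega](t,x)$, $\B_t$-measurable in $\omega$, with the following properties for every $\omega$. The first is lower and the second is upper semicontinuous in $(t,x)$. For every starting point, $\underline u(\cdot,X)$ and $\overline u(\cdot,X)$ are relaxed solutions, and every relaxed solution lies between them.
\end{proposition}

\begin{proof}
Following \cite{LSM}, put $h_k^+(t,x,y)=\sup_{y'}\{h(t,x,y')-k|y-y'|\}$ and $h_k^-=-(-h)_k^+$, and define $f_k^\pm$ likewise. These functions are Lipschitz in $y$, and $f_k^\pm\to f$ uniformly. A c\`adl\`ag map has relatively compact range on bounded intervals, so $h_k^\pm$ is jointly continuous. Also $h_k^+\downarrow h^*$ and $h_k^-\uparrow h_*$. In particular, $h^*$ and $h_*$ are semicontinuous jointly in all variables.

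Let $u_k^\pm$ be the continuous functions given by Proposition \ref{lip} for $(f_k^\pm,h_k^\pm)$. By comparison, they converge monotonically, $u_k^+\downarrow\overline u$ and $u_k^-\uparrow\underline u$, and every relaxed solution lies between $u_k^-(\cdot,X)$ and $u_k^+(\cdot,X)$. If $y_k\to y$, all limit points of $h_k^\pm(t,x,y_k)$ lie between $h_*(t,x,y)$ and $h^*(t,x,y)$. Weak limits of the fluxes obey the same bounds, and Lemma \ref{closed} completes the proof.
\end{proof}

\section{SIPDEs with c\`adl\`ag Neumann boundary conditions}\label{s4}

Choose $C_1$ such that $2C_0\alpha(\ell)\le C_1\sqrt\ell$ for $\ell\le T$. For $0<\epsilon<T$, put $T_\epsilon=T-\epsilon$ and
\[
\theta^\epsilon_s=\xi\int_0^s\Big(\epsilon\mathbf 1_{\{r\le T_\epsilon\}}+\frac{C_1+1}{\sqrt\epsilon}\mathbf 1_{\{r>T_\epsilon\}}\Big)dr.
\]
As $\epsilon\to0$, these shifts satisfy the hypotheses of Lemma \ref{lusin}.

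Let $Y^1$ and $Y^2$ satisfy \eqref{eq} with the paths $\omega$ and $\omega+\theta^\epsilon$, from the same point $(t,x)$ with $t\le T_\epsilon$. Then \eqref{dec} gives
\begin{equation}\label{gap}
Y^2_{T_\epsilon}-Y^1_{T_\epsilon}\ge(C_1+1)\sqrt\epsilon-2C_0\alpha(\epsilon)\ge\sqrt\epsilon.
\end{equation}
Let $\varpi$ be a bounded nondecreasing modulus of continuity of $f$. For $\Xi\in C_b^{1,2}$, the process $\tilde Y=Y^2-Y^1-\Xi(\cdot,X)$ satisfies on $[t,T_\epsilon]$
\begin{equation}\label{diff}
\begin{split}
-d\tilde Y&=(p+\beta\cdot\tilde\Z)ds+\big(V^2-V^1+\partial_{\mathbf n}\Xi(s,X_s)\big)dA-d\tilde M,\\
p&\ge\epsilon-\varpi(|Y^2-Y^1|)-C\|\Xi\|_{C_b^{1,2}}.
\end{split}
\end{equation}
The last term bounds $(\partial_s+\mathcal L)\Xi$ and the contribution of the martingale part of $\Xi(\cdot,X)$ to $f$. Neither \eqref{gap} nor \eqref{diff} uses (A3.1).

The choice $\Xi=\delta\phi$ converts part of the extra source $\epsilon$ into an extra flux $\delta$, without changing the boundary values at which $h$ is evaluated. To handle the jumps of $h$ we add a second, much smaller term. Its sign follows the direction of the jump.

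\begin{proposition}\label{key}
Assume (A3.1). For every $\omega\in\Omega_B$,
\[
\overline u[\omega]\le\underline u[\omega+\theta^\epsilon]\qquad\text{on }[0,T_\epsilon]\times\bar D.
\]
\end{proposition}

\begin{proof}
Write $u^1=\overline u[\omega]$ and $u^2=\underline u[\omega+\theta^\epsilon]$. With $C$ as in \eqref{diff}, fix $\delta>0$ such that
\begin{equation}\label{delta}
2\delta\|\phi\|_\infty<\sqrt\epsilon,\qquad\varpi(3\delta\|\phi\|_\infty)+2C\delta\|\phi\|_{C_b^2}\le\epsilon/2.
\end{equation}
The function $w=u^2-u^1-\delta\phi$ is lower semicontinuous. We suppose that it takes a negative value on $[0,T_\epsilon]\times\bar D$ and derive a contradiction.

\emph{Step 1: the contact set.} For $\Xi\in C_b^{1,2}$, the function $m_\Xi(t)=\min_{\bar D}(u^2-u^1-\Xi)(t,\cdot)$ is lower semicontinuous. The total coefficients of $ds$ and $dA$ in \eqref{diff} are bounded, so taking expectations gives
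\begin{equation}\label{m}
m_\Xi(t)\ge m_\Xi(t')-C_\Xi\sqrt{t'-t},\qquad t<t'\le T_\epsilon.
\end{equation}
Let $t_0=\sup\{t\le T_\epsilon:m_{\delta\phi}(t)<0\}$. By \eqref{gap} and \eqref{m}, $w\ge0$ on $[t_0,T_\epsilon]\times\bar D$. The zero set $K$ of $w$ in this cylinder is therefore compact. Since $u^2$ and $-u^1$ are both lower semicontinuous,
\begin{equation}\label{conv}
\x_k\to\x\in K\ \text{ and }\ w(\x_k)\to0\quad\Longrightarrow\quad u^i(\x_k)\to u^i(\x),\quad i=1,2.
\end{equation}
In particular, the restriction of $u^1$ to $K$ is continuous. Define
\[
K_\pm=\big\{\x\in K:\ \pm\big[h(\x,u^1(\x))-h(\x,u^1(\x)-)\big]\ge\delta/2\big\}.
\]
On a bounded interval, the map in (A3.1) has only finitely many jumps of norm at least $\delta/2$. Hence $K_+$ and $K_-$ are disjoint compact sets. Choose a smooth compactly supported $\chi$ with $|\chi|\le1$ and $\chi=\pm1$ near $K_\pm$.

\emph{Step 2: perturbed contact points.} Take $s_k\to t_0$ with $m_{\delta\phi}(s_k)<0$, and then $\kappa_k\to0$ with $0<\kappa_k<|m_{\delta\phi}(s_k)|$. Put $\Xi_k=\delta\phi+\kappa_k\chi$. For large $k$ we have $m_{\Xi_k}(s_k)<0<m_{\Xi_k}(T_\epsilon)$. Let $t_k\in[s_k,T_\epsilon)$ be the largest time in $[0,T_\epsilon]$ at which $m_{\Xi_k}\le0$. By \eqref{m}, $m_{\Xi_k}(t_k)=0$. Thus there is $\x_k=(t_k,x_k)$ such that
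\[
w-\kappa_k\chi\ge0\ \text{ on }[t_k,T_\epsilon]\times\bar D,\qquad w(\x_k)=\kappa_k\chi(\x_k).
\]
Along a subsequence, $\x_k\to\x$. The time coordinate of $\x$ is at least $t_0$, and $w(\x)\le0$. So $\x\in K$, and \eqref{conv} applies. We may assume that either all $x_k$ lie in $D$ or all lie on $\partial D$.

\emph{Step 3: the sign of the flux.} Suppose that all $x_k$ lie on $\partial D$. Then $y_k^i=u^i(\x_k)$ converges to $y=u^1(\x)$ for $i=1,2$, and $y_k^2-y_k^1=\kappa_k\chi(\x_k)$. Along a further subsequence,
\[
h^*(\x_k,y_k^1)\to L_1,\qquad h_*(\x_k,y_k^2)\to L_2,\qquad L_1,L_2\in\{h(\x,y-),h(\x,y)\}.
\]
If $\x\notin K_+\cup K_-$, then $L_2-L_1\ge-\delta/2$. If $\x\in K_+$, then $y_k^2>y_k^1$ for large $k$. In this case $L_1$ can be the larger value $h(\x,y)$ only if $y_k^1\ge y$ for large $k$, and then $y_k^2>y$ and $L_2=L_1$. If $\x\in K_-$, then $y_k^2<y_k^1$ for large $k$. Now $L_1$ can be the larger value $h(\x,y-)$ only if $y_k^1\le y$ for large $k$, and then $y_k^2<y$ and again $L_2=L_1$. So $L_2-L_1\ge-\delta/2$ in all cases. Since $\partial_{\mathbf n}\Xi_k(\x_k)\to\delta$, for large $k$ we get
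\begin{equation}\label{flux}
h_*(\x_k,y_k^2)-h^*(\x_k,y_k^1)+\partial_{\mathbf n}\Xi_k(\x_k)>0.
\end{equation}

\emph{Step 4: conclusion.} Fix a large $k$ and start $X$ at $\x_k$. Apply \eqref{diff} to $Y^i=u^i(\cdot,X)$ and $\Xi=\Xi_k$. Then $\tilde Y\ge0$ on $[t_k,T_\epsilon]$ and $\tilde Y_{t_k}=0$. The processes $X$, $Y^1$ and $Y^2$ are right-continuous. Hence there is a stopping time $S\in(t_k,T_\epsilon]$ before which $p\ge\epsilon/2$ and the $dA$ term in \eqref{diff} is nonnegative. The first property follows from \eqref{delta}. If $x_k\in D$, the second holds because $A$ is initially constant. If $x_k\in\partial D$, it follows from \eqref{flux} and the joint semicontinuity of $h_*$ and $h^*$. Now \eqref{lin} yields
\[
0=\tilde Y_{t_k}\ge\frac\epsilon2\,E\int_{t_k}^S\Lambda_r\,dr>0,
\]
which is the desired contradiction.
\end{proof}

We can now prove the main result. Its uniqueness statement concerns each path separately, so competing solutions need not be adapted to $\omega$, or even measurable in $\omega$.

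\begin{theorem}\label{main}
Assume (A2.1)--(A2.3) and (A3.1), and let $0<H\le1/2$.\\
(i) For every $(t,x)$ and $\PP^H$-almost every $\omega$, equation \eqref{eq} has exactly one relaxed solution. It is $Y_s=u[\omega](s,X_s)$ with $u=\overline u$, so $Y_s$ is $\F_s\otimes\B_s$-measurable.\\
(ii) If $h$ is continuous or $H=1/2$, then for every $(t,x)$ and almost every $\omega$ this is a solution, and hence the only one.\\
(iii) If $\sigma\sigma^*$ is invertible on $\bar D$, the null set in (i) can be chosen independently of $(t,x)$. For $\omega$ outside it, $u[\omega]$ is continuous. Moreover, if $\|\omega^k-\omega\|_\infty\to0$ and $Y^{k,t,x}$ are any relaxed solutions driven by $\omega^k$, then
\[
\sup_{t,x}\big\|Y_t^{k,t,x}-u[\omega](t,x)\big\|_{L^\infty(\PP)}\to0.
\]
\end{theorem}

\begin{proof}
(i) Fix $s<T$ and $y\in\bar D$. For small $\epsilon$, Proposition \ref{key} gives
\[
\underline u[\omega](s,y)\le\overline u[\omega](s,y)\le\underline u[\omega+\theta^\epsilon](s,y).
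\]
By Lemma \ref{lusin}, the right side converges in probability to the left side. Hence
\begin{equation}\label{equal}
\overline u[\omega](s,y)=\underline u[\omega](s,y)\qquad\text{for }\PP^H\text{-almost every }\omega.
\end{equation}
By Fubini's theorem, for almost every $\omega$ the two extremal solutions started at $(t,x)$ agree $\PP$-a.s.\ at all rational times. They are c\`adl\`ag and agree at $T$, so they coincide. Proposition \ref{extremal} gives the claim.

(ii) Only the case $H=1/2$ needs proof. Let $U=u(s,y)$ with $s<T$, and let $c\in\R$. In \eqref{dec} we have $|R_\ell|\le C\sqrt\ell$, so
\[
\PP^B(U=c\,|\,\B_{s+\ell})\le\sup_{c'\in\R}\PP^B\big(|G_\ell(s,y)-c'|\le C\sqrt\ell\big)\le c_0<1,
\]
with $c_0$ independent of $\ell$. As $\ell\downarrow0$, the left side converges to $\mathbf 1_{\{U=c\}}$. Thus $U$ has no atoms. The map in (A3.1) has only countably many jumps. By Fubini's theorem, for almost every $\omega$ we have $h_*=h^*$ at $(s,X_s,Y_s)$, $dA\otimes d\PP$-a.e.

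(iii) By \eqref{equal}, for almost every $\omega$ the functions $\overline u$ and $\underline u$ agree Lebesgue almost everywhere. Fix such an $\omega$ and any $(t,x)$ with $t<T$. By \eqref{dec} and Proposition \ref{forward}(iii), for almost every $s>t$,
\[
0\le(\overline u-\underline u)(t,x)\le E[(\overline u-\underline u)(s,X_s)]+C\sqrt{s-t}=C\sqrt{s-t}.
\]
So $\overline u=\underline u$ everywhere, and this function is continuous. By Dini's theorem, $u_i^\pm[\omega]\to u[\omega]$ uniformly. Finally, $u_i^-[\omega^k](t,x)\le Y_t^{k,t,x}\le u_i^+[\omega^k](t,x)$. Let $k\to\infty$, using Proposition \ref{lip}(iii), and then let $i\to\infty$.
\end{proof}

\section{SIPDEs with Borel Neumann boundary conditions}\label{s5}

In this section the noise is Brownian, $(t,x)$ is fixed, and we drop (A3.1).

\begin{definition}
An \emph{adapted solution} is a jointly measurable process $Y_s[\omega]$ on $\Omega\times\Omega_B$ that is a solution for $\PP^B$-almost every $\omega$, and such that $\omega\mapsto Y_s[\omega]$ is $\B_s$-measurable for each $s$ and each point of $\Omega$.
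\end{definition}

By right-continuity, any solution with the usual measurability of \cite{PP,Wu} has such a version. Uniqueness will be proved under the following condition.

\smallskip\noindent
(A5.1) \quad $\displaystyle\int_0^1\alpha(\ell)^2\,\frac{d\ell}{\ell^2}<\infty$.

\begin{proposition}\label{dini}
If $\sigma^*\nabla\phi=0$ on $\partial D$ and $\int\rho^2|\log\rho|\,d\nu<\infty$, then (A5.1) holds.
\end{proposition}

\begin{proof}
By the strong Markov property, it suffices to bound $EA_\ell^{0,x}$ for $x\in\partial D$. Since $A_\ell\le C\ell+\sup_{r\le\ell}|M^\phi_r|$, estimate \eqref{mart} gives $\alpha(\ell)^2\le C\ell^{3/2}+C\ell\int_{\{\rho\le\ell^{1/4}\}}\rho^2d\nu$. Integrate against $\ell^{-2}d\ell$ and use Fubini's theorem.
\end{proof}

For example, one may take the unit ball with $b=\sigma=0$, $\gamma(x,e)=-ex$, and $\nu(de)=|e|^{-1-a}de$ on $(0,1)$, where $0<a<2$.

We write $\Ent(U|\pi)$ for the relative entropy of the $\PP^B$-law of $U$ with respect to $\pi$.

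\begin{lemma}\label{entropy}
Fix $s<T$, $y\in\bar D$ and $0<\ell\le T-s$, and put $\ell_j=2^{-j}\ell$. Suppose that a random variable $U$ on $\Omega_B$ can be written as
\[
U=U_j+G_{\ell_j}(s,y)+R_j\qquad\text{for every }j\ge0,
\]
where $U_j$ is $\B_{s+\ell_j}$-measurable. Then, conditionally on $\B_{s+\ell}$, the relative entropy of the law of $U$ with respect to the law of $U_0+G_\ell(s,y)$ is at most
\[
C\sum_{j\ge0}\ell_j^{-1}E^B[R_j^2\,|\,\B_{s+\ell}].
\]
\end{lemma}

\begin{proof}
We may assume that the sum is finite, so that $R_0=\sum_j(R_j-R_{j+1})$. The difference $R_j-R_{j+1}=U_{j+1}-U_j-(G_{\ell_j}-G_{\ell_{j+1}})$ is $\B_{s+\ell_{j+1}}$-measurable. Put
\[
c_r=\frac{(R_j-R_{j+1})\,\xi}{\ell_{j+2}\,P_{r-s}g(y)\cdot\xi}\qquad\text{for }s+\ell_{j+2}<r\le s+\ell_{j+1},\quad j\ge0,
\]
and $c_r=0$ otherwise. This drift is adapted in reversed time, and
\[
U=U_0+\int_s^{s+\ell}P_{r-s}g(y)\cdot(d\omega_r+c_r\,dr),\qquad\int|c_r|^2dr\le C\sum_j\ell_j^{-1}R_j^2.
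\]
The law of a Brownian motion with an adapted drift $c$ has entropy at most $\frac12E\int|c|^2$ relative to Wiener measure \cite[Proposition 1]{Le}. Relative entropy does not increase under measurable maps, and the claim follows.
\end{proof}

Put $\Sigma(\ell)=\sum_j\ell_j^{-1}\alpha(\ell_j)^2\le2\int_0^{2\ell}\alpha(r)^2r^{-2}dr$. Under (A5.1), $\Sigma$ is bounded on $(0,T]$ and $\Sigma(0+)=0$. The next lemma says that a Borel flux then behaves, on average, like a uniformly continuous one.

\begin{lemma}\label{average}
Assume (A5.1), and let $\delta,\epsilon>0$. There is a constant $K$ with the following property. Let $s\le T-\epsilon$ and $y\in\bar D$. Suppose that $U^1,U^2\in L^2(\PP^B)$ satisfy
\[
U^i=U^i_\ell+G_\ell(s,y)+R^i_\ell,\qquad|R_\ell^i|\le C_0\alpha(\ell),
\]
for every power of two $\ell\le\epsilon$, where $U^i_\ell$ is $\B_{s+\ell}$-measurable. Put $w=U^2-U^1$ and $\Delta=h(s,y,U^2)-h(s,y,U^1)$. Then
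\[
\big|E^B[w^-\Delta]\big|\le E^B\big[\delta w^-+K(w^-)^2\big].
\]
\end{lemma}

\begin{proof}
Write $r^-=\sum_{k\in\mathbb Z}\psi_k(r)$, where $\psi_k(r)=r^-(1-|k+\log_2r^-|)^+$. These functions are uniformly Lipschitz, and $\psi_k$ vanishes unless $2^{-k-1}\le-r\le2^{-k+1}$. Let $O_k=\{2^{-k-2}\le-w\le2^{-k+2}\}$.

Let $M\ge1$ be a power of two, and put $\ell=M^24^{-k}$ and $\hat w=U^2_\ell-U^1_\ell$. For large $k$ we have $\ell\le\epsilon$ and
\[
|w-\hat w|\le2C_0\alpha(\ell)\le CM\Sigma(\ell)^{1/2}2^{-k}\le2^{-k-3}.
\]
Consequently,
\[
|\psi_k(w)-\psi_k(\hat w)|\le CM\Sigma(\ell)^{1/2}2^{-k}\mathbf 1_{O_k},\qquad\psi_k(\hat w)\le2^{1-k}\mathbf 1_{O_k}.
\]
By Lemma \ref{entropy} and Pinsker's inequality, the conditional law of $U^i$ given $\B_{s+\ell}$ is within $C\Sigma(\ell)^{1/2}$, in total variation, of a Gaussian law with mean $U^i_\ell$. The two Gaussian laws have the same variance, which is at least $\ell/|\xi|^2$. Hence
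\[
\big|E^B[\Delta\,|\,\B_{s+\ell}]\big|\le C\Sigma(\ell)^{1/2}+C|\hat w|\ell^{-1/2}.
\]
Since $\psi_k(\hat w)$ is $\B_{s+\ell}$-measurable, these estimates give
\[
\big|E^B[\psi_k(w)\Delta]\big|\le C\big(M\Sigma(\ell)^{1/2}+M^{-1}\big)2^{-k}\PP^B(O_k).
\]
Note that $\sum_k2^{-k}\mathbf 1_{O_k}\le Cw^-$. Choose first $M$ and then $k_0$ so large that the terms with $k\ge k_0$ sum to at most $\delta E^B[w^-]$. The remaining terms vanish unless $w^-\ge2^{-k_0}$, so they contribute at most $2^{k_0+1}\|h\|_\infty E^B[(w^-)^2]$.
\end{proof}

For existence we use the scheme of \cite{GP}. For $s<T$, let $\pi_{s,y}$ be the nondegenerate Gaussian law of $P_{T-s}l(y)+G_{T-s}(s,y)$.

\begin{lemma}\label{exist}
Suppose that for each $t'>t$ there is a constant $C_{t'}$ such that
\begin{equation}\label{E}
E\int_{t'}^T\Ent(Y_s\,|\,\pi_{s,X_s})\,dA_s\le C_{t'}
\end{equation}
for all solutions from Proposition \ref{lip} whose coefficients are bounded by $\|f\|_\infty$ and $\|h\|_\infty$. Then there is an adapted solution.
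\end{lemma}

\begin{proof}
Let $h_i(s,x,y)=i\int_0^{1/i}h(s,x,y+r)dr$. For $k\le k'$, let $Y^{k,k'}$ be the solution with coefficients $f_k^-$ and $\min_{k\le i\le k'}h_i$. It decreases in $k'$ and increases in $k$. We let first $k'\to\infty$ and then $k\to\infty$. The fluxes converge to $\liminf_ih_i$, which for each $(s,x)$ equals $h$ at almost every $y$.

By Lemma \ref{closed}, both passages to the limit follow from this claim. Let $Y^i$ satisfy \eqref{E} and converge pointwise to $Y$. Let $h^i$ be uniformly bounded, with $h^i(s,x,\cdot)\to h^\infty(s,x,\cdot)$ almost everywhere for each $(s,x)$. Then $Y$ satisfies \eqref{E}, and
\[
h^i(\cdot,X,Y^i)\to h^\infty(\cdot,X,Y)\qquad\text{in }L^1(dA\otimes d\PP\otimes d\PP^B).
\]
The first assertion follows from the lower semicontinuity of entropy and Fatou's lemma. For the second, let $\psi\ge0$ be bounded and Borel, and let $\mu>0$. The entropy inequality gives, for $Y$ and likewise for each $Y^i$,
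\[
EE^B\int_{t'}^T\psi(s,X_s,Y_s)dA_s\le\frac{C_{t'}}\mu+\frac1\mu E\int_{t'}^T\log\Big(\int e^{\mu\psi(s,X_s,y)}\pi_{s,X_s}(dy)\Big)dA_s.
\]
Let $h_k^\infty$ be the mollification of $h^\infty$ defined as above. Then
\[
|h^i(Y^i)-h^\infty(Y)|\le|h^i-h_k^\infty|(Y^i)+|h_k^\infty(Y^i)-h_k^\infty(Y)|+|h_k^\infty-h^\infty|(Y).
\]
Apply the entropy inequality to the first and third terms. Then let $i\to\infty$, $k\to\infty$, $\mu\to\infty$ and $t'\downarrow t$, in this order, using dominated convergence.
\end{proof}

\begin{theorem}\label{borel}
Assume (A2.1)--(A2.3) and (A5.1). For every $(t,x)$, equation \eqref{eq} has a unique adapted solution. In particular, this holds for every bounded Borel $h$ if $\sigma^*\nabla\phi=0$ on $\partial D$ and $\int\rho^2|\log\rho|\,d\nu<\infty$.
\end{theorem}

\begin{proof}
\emph{Step 1: existence.} Let $u$ be as in Proposition \ref{lip}. By \eqref{dec} and Lemma \ref{entropy} with $\ell=T-s$, we have $\Ent(u(s,y)|\pi_{s,y})\le C\Sigma(T-s)\le C$. So Lemma \ref{exist} applies.

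\emph{Step 2: an energy inequality.} Let $Y$ and $Y'$ be adapted solutions, and let $\epsilon<T-t$. Put $Y^1[\omega]=Y[\omega]$ and $Y^2[\omega]=Y'[\omega+\theta^\epsilon]$. By the Cameron--Martin theorem, $Y^2$ solves the equation driven by $\omega+\theta^\epsilon$ for almost every $\omega$. Take $\delta$ as in \eqref{delta}, and use \eqref{diff} with $\Xi=\delta\phi$. Then $\tilde Y_{T_\epsilon}\ge0$ by \eqref{gap}. Since $\varpi$ is bounded, \eqref{delta} also gives $p\ge-C\tilde Y^-$ on $\{\tilde Y<0\}$.

Apply It\^o's formula to $e^{\mu(r+A_r)}(\tilde Y_r^-)^2$. Its second-order and compensated jump terms are nonnegative. On $\{\tilde Y<0\}$ they are at least the weight times $|\tilde Z|^2+\|\tilde J^-\|_{L^2(\nu)}^2$. Because $\beta''\lambda\ge0$,
\[
-2\tilde Y^-\beta\cdot\tilde\Z\le C(\tilde Y^-)^2+\mathbf 1_{\{\tilde Y<0\}}\big(|\tilde Z|^2+\|\tilde J^-\|_{L^2(\nu)}^2\big).
\]
For large $\mu$ all the $dr$ terms are absorbed, and for $t\le s\le T_\epsilon$ we obtain
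\begin{equation}\label{energy}
\begin{split}
&E\big[e^{\mu(s+A_s)}(\tilde Y_s^-)^2\big]\\
&\qquad\le-E\int_s^{T_\epsilon}e^{\mu(r+A_r)}\big[\mu(\tilde Y_r^-)^2+2\tilde Y_r^-(\delta+V_r^2-V_r^1)\big]dA_r.
\end{split}
\end{equation}

\emph{Step 3: averaging over the noise.} Let $S\in[t,T_\epsilon]$ be a stopping time on $\Omega$. Compute the conditional expectations in \eqref{dec} with a regular conditional probability, so that they are $\B_{S+\ell}$-measurable in $\omega$. The shift $\theta^\epsilon$ adds only a term independent of $\omega$. Hence, at almost every point of $\Omega$, the variables $U^i=Y^i_S$ satisfy the hypotheses of Lemma \ref{average} with $(s,y)=(S,X_S)$.

Take for $S$ the first passage times of $A$. By a change of time, the conclusion of the lemma holds $dA\otimes d\PP$-a.e.\ on $[t,T_\epsilon]$. Moreover, $\tilde Y=Y^2-Y^1$ $dA$-a.e., and $A$ does not depend on $\omega$. Thus, for $\mu\ge2K$, the $\PP^B$-mean of the right side of \eqref{energy} is nonpositive. It follows that
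\[
Y_s[\omega]\le Y'_s[\omega+\theta^\epsilon]\qquad\PP\otimes\PP^B\text{-a.s.}
\]
Let $\epsilon=1/k\to0$ and apply Lemma \ref{lusin} at each point of $\Omega$. This gives $Y_s\le Y_s'$ almost surely for each $s<T$. Symmetry and right-continuity give $Y=Y'$. The last assertion of the theorem follows from Proposition \ref{dini}.
\end{proof}

For the heat operator, $\alpha(\ell)$ is of order $\sqrt\ell$ and $\Sigma=\infty$. Orthogonality between time scales still makes the entropy finite on average.

\begin{theorem}\label{heat}
Assume (A2.2) and (A2.3), and let $b=0$, $\gamma=0$ and $\sigma$ be the identity matrix. For every $(t,x)$, equation \eqref{eq} has an adapted solution.
\end{theorem}

\begin{proof}
We verify \eqref{E}. Let $\mathfrak m$ be the product of Lebesgue measure and surface measure on $[0,T]\times\partial D$. Let $\mathsf p$ be the Neumann heat kernel, which is symmetric, and bounded for times away from zero. By \cite{Hsu},
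\[
K_\ell q(s,y):=E\int_s^{(s+\ell)\wedge T}q(r,X_r^{s,y})dA_r^{s,y}=\frac12\int_{\{s<r\le s+\ell\}}\mathsf p(r-s,y,y')q(r,y')\,\mathfrak m(dr,dy').
\]
By the Markov property, this kernel gives mass at most $C\sqrt\tau$ to any time interval of length $\tau$. By symmetry of $\mathsf p$,
\begin{equation}\label{dual}
\int K_\ell q\,d\mathfrak m\le C\sqrt\ell\int q\,d\mathfrak m\qquad\text{for }q\ge0.
\end{equation}

Let $u$ be a solution from Proposition \ref{lip} as in Lemma \ref{exist}, and let $v(r,y)$ be its flux coefficient evaluated at $(r,y,u(r,y))$. Put
\[
\tau_k=2^{-k}T,\qquad v_k(r,y)=E^B[v(r,y)\,|\,\B_{r+\tau_k}],\qquad q_k=E^B[(v_{k+1}-v_k)^2].
\]
Then $v_k\to v$ in $L^2(\PP^B)$ and $\sum_kq_k\le\|h\|_\infty^2$. Values of $v_{k+1}-v_k$ at two times more than $\tau_k$ apart are orthogonal in $L^2(\PP^B)$. Expanding the square therefore gives
\begin{equation}\label{orth}
E^B\big[(K_\ell(v_{k+1}-v_k))^2\big]\le C\tau_k^{1/2}K_\ell q_k.
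\end{equation}

We apply Lemma \ref{entropy} to $U=u(s,y)$ with $\ell=T-s$. For $j=0$ we use \eqref{dec}, so that $R_0^2\le C\ell$. For $j\ge1$, choose $i$ with $\ell_j\le\tau_i<2\ell_j$. The remainder in \eqref{dec} is $K_{\ell_j}v+O(\ell_j)$. Its part $K_{\ell_j}v_i$ is $\B_{s+\ell_j}$-measurable, and we move it into $U_j$. By \eqref{orth} and the Cauchy--Schwarz inequality, the new remainder satisfies
\[
\frac{E^B[R_j^2]}{\ell_j}\le C\tau_i+\frac C{\tau_i}\Big(\sum_{k\ge i}\tau_k^{1/4}(K_{\tau_i}q_k)^{1/2}\Big)^2\le C\tau_i+C\tau_i^{-3/4}\sum_{k\ge i}\tau_k^{1/4}K_{\tau_i}q_k.
\]
Different $j$ give different $i$. Summing and using \eqref{dual}, we find
\[
\int\Ent(u(s,y)|\pi_{s,y})\,\mathfrak m(ds,dy)\le C+C\sum_k\sum_{i\le k}\Big(\frac{\tau_k}{\tau_i}\Big)^{1/4}\int q_k\,d\mathfrak m\le C.
\]
Since $\mathsf p(s-t,x,\cdot)$ is bounded for $s\ge t'$, this proves \eqref{E}.
\end{proof}

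\begin{remark}
Uniqueness in Theorem \ref{heat} remains open outside the class (A3.1). The proof of Theorem \ref{borel} needs the remainders to be uniformly small, whereas the last proof controls them only on average.
\end{remark}

\section{Non-uniqueness for smoother noise}\label{s6}

We finish by showing that the range $H\le1/2$ in Theorem \ref{main} cannot be enlarged.

\begin{theorem}\label{sharp}
Assume (A2.1) and (A2.2), and suppose that $\sigma^*\nabla\phi$ does not vanish anywhere on $\partial D$. Let $f=0$, $l=0$ and $h(y)=\operatorname{sgn}(y)\min(|y|^a,1)$ with $0<a<1/2$. Put $\kappa=1/(2-2a)$. If $|\omega_T-\omega_t|=o((T-t)^\kappa)$ as $t\uparrow T$, then there is $t_*<T$ such that \eqref{eq} has at least two solutions for all $(t,x)\in[t_*,T)\times\partial D$.

This applies to $\omega=0$, and to $\PP^H$-almost every $\omega$ if $H>1/2$ and $a<1-1/(2H)$. For such operators, therefore, Theorem \ref{main}(i) holds for all data with continuous $h$ if and only if $H\le1/2$.
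\end{theorem}

\begin{proof}
Let $x\in\partial D$. Since $\phi(X)\ge0$, identity \eqref{phi} gives $A^{0,x}_\ell\ge(M^\phi_\ell)^--C\ell$. The right side of \eqref{mart} is $o(\sqrt\ell)$. Hence $EA_\ell^{0,x}\ge c_1\sqrt\ell$ for small $\ell$, with $c_1>0$ independent of $x$.

The mild equation is $u=\Psi u$, where
\[
\Psi u(t,x)=G_{T-t}(t,x)+E\int_t^Th(u(s,X_s))dA_s.
\]
The map $\Psi$ is order preserving and depends only on the boundary values of $u$. Integration by parts gives
\[
|G_{T-t}(t,x)|\le C\sup_{t\le r\le T}|\omega_T-\omega_r|=o((T-t)^\kappa).
\]
Choose $c>0$ with $c_12^{-\kappa}c^a\ge2c$, and put $u_0=c(T-t)^\kappa$. Restrict the integral in $\Psi u_0$ to the first half of $[t,T]$, and use $a\kappa+\frac12=\kappa$. For $t_*$ close to $T$, this gives on $[t_*,T]\times\partial D$
\[
\Psi u_0\ge c_12^{-\kappa}c^a(T-t)^\kappa-o((T-t)^\kappa)\ge u_0.
\]
In the same way, $\Psi(-u_0)\le-u_0$ there. The iterates $\Psi^k(\pm u_0)$, $k\ge1$, are bounded and monotone. They converge to mild solutions $u^\pm$ on $[t_*,T]$, with $u^+\ge u_0$ and $u^-\le-u_0$ on the boundary. By Remark \ref{mild}, these give two different solutions of \eqref{eq}.

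If $a<1-1/(2H)$, then $\kappa<H$, and almost every fractional Brownian path satisfies the hypothesis. For a fixed $t$ close to $T$, non-uniqueness then has positive probability. Together with Theorem \ref{main}, this proves the last assertion.
\end{proof}

\end{document}
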